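# Feasibility of Input-Constrained Adaptive Performance Control Is Undecidable, Even for One Linear Plant

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive performance control (APC) widens its performance funnel when the actuator saturates. Computing in advance a bound on the widened funnel has been posed as an open problem. In this paper, we prove that no algorithm finds such a bound whenever one exists. For every tuning of the state-feedback or output-feedback APC scheme of Trakas and Bechlioulis, we construct one linear minimum-phase SISO plant and an explicit sequence of polytopes of initial states. If the $N$-th Turing machine does not halt, no solution from the $N$-th polytope ever saturates the actuator. If it halts, some solution reaches a state from which every admissible input makes the output unbounded. The plant is computable if the tuning is. The obstruction is not specific to APC. Boundedness is undecidable in the same way for every amplitude-limited controller whose steady-state responses form a continuous, exponentially stable family, with a mean input that is curved at a regular operating point. This covers stable linear controllers with nonzero DC gain followed by one ideal saturation, under a small sinusoidal reference. The constructed plants have high order and are open-loop unstable, and the linearized closed loop is marginally stable.

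**Index Terms**—Prescribed performance control; Input constraints; Feasibility; Undecidability; Normal forms.

## I. Introduction

Every tracking guarantee under hard actuator limits rests on a feasibility question: is the available input sufficient to keep the closed loop bounded from the given initial states? The question is central to prescribed performance control [1] and funnel control [2], which confine the tracking error to a user-defined funnel without a plant model. An inequality that is sufficient for a fixed funnel to be maintained under saturation was given in [3]. The controller in [4] widens the funnel during saturation, and its boundaries are shown to be bounded for sufficiently large saturation levels. Recent designs modify the funnel in both directions [6], or learn it from data subject to a feasibility check [7].

The APC scheme of Trakas and Bechlioulis [5] treats amplitude and rate limits together, under state or output feedback. Its guarantees assume that finite bounds $\bar\rho_u,\bar\rho_r$ on the adapted funnels exist and satisfy an implicit inequality. The a priori computation of these bounds is stated as an open problem in [5, Remark 2]. One would expect the difficulty to lie in the unknown nonlinearities of the plant, and a complete test to exist once the plant is linear and known. We show that it does not.

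Undecidability is familiar in other parts of systems theory [8]. It holds for discrete-time linear systems in which every state coordinate is saturated [9]. Polynomial differential equations simulate Turing machines [10]. Lyapunov stability of polynomial vector fields [11] and global asymptotic stability of homogeneous ones [12] were recently proved undecidable. These constructions either design the nonlinearity or use many nonlinear elements. Neither option is available in the feasibility problem, where all nonlinearities belong to a controller that is fixed beforehand and accessed through one input and one output. Moreover, local instability does not imply infeasibility, since a solution must travel far enough to overpower the actuator.

Our plant is a bank of slow oscillators in parallel with a stable filter. The curvature of the controller mixes the oscillations. The filter absorbs or returns energy at each combination frequency, and this programs the evolution of the oscillation amplitudes. One oscillator has negative energy, so that, once it dominates, dissipation drives the state to infinity. The main contributions are the following:

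- For every controller satisfying Assumptions 1 and 2 below, and every relative degree, we construct one linear minimum-phase plant on which feasibility from an explicit sequence of polytopes encodes non-halting (Theorem 1). Hence every sound algorithmic feasibility test misses infinitely many feasible cases.
- We verify the assumptions for both controllers of [5], with their rate loop, adaptive laws and observer. The problem in [5, Remark 2] therefore has no complete algorithmic solution (Corollary 2).
- We obtain undecidability of boundedness, from polytopes of initial states, for a continuous-time linear system with computable coefficients and a single ideal saturation (Corollary 3).

Several ingredients are borrowed. The power balance in Lemma 3 is a form of the Manley–Rowe relations [14], and its leading term is analogous to the radiation damping formula of [15]. Instability caused by dissipation is classical [16]. Choi and LeBlanc [13] realize radial normal forms in delay equations by choosing the nonlinear terms, whereas here only the linear part may be chosen. Testing integrality by periodic functions goes back to [17], growth rates given by averages along a compact flow are used in [12], and smoothing by dither is treated in [18].

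Section II states the problem. Section III designs the plant, and Section IV proves the main result. Section V applies it to specific controllers, and Section VI concludes.

## II. Problem Statement and Preliminaries

We consider the plant
$$\dot x=Ax+B(u+d),\qquad y=C^Tx \tag{1}$$
with scalar input and output and a constant load $d$. We call it *minimum-phase of relative degree $n$* if it has relative degree $n$, satisfies $C^TA^{n-1}B>0$, and has exponentially stable zero dynamics. Such plants belong to the class studied in [5].

The reference $y_r$ is smooth and $T$-periodic, possibly constant. The controller is driven by $e=y-y_r$ and always respects $|u|\le\bar u$. On an open set $\mathcal O$ of pairs $(\chi,e)$, it is described by
$$\dot\chi=F_c(\chi,e),\qquad u=U_c(\chi,e) \tag{2}$$
with locally Lipschitz $F_c,U_c$. Its behavior outside $\mathcal O$ is immaterial.

Given $\chi(0)$, a set of initial plant states is *feasible* if every closed-loop solution from it exists for all $t\ge0$ and has bounded output. A plant state is *irrecoverable* if every input with $|u|\le\bar u$ produces an unbounded output from it. Our objective is to show that feasibility cannot be decided under the following assumptions.

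**Assumption 1.** For every constant $y\in\mathbb R$, system (2) with $e=y-y_r(t)$ has a $T$-periodic solution $\chi_y$ in $\mathcal O$, along which $|u|\le\bar u$. It depends continuously on $y$. It is locally exponentially stable, with radius of attraction, overshoot and rate uniform for $y$ in compact sets.

The *characteristic* of the controller is the bounded function
$$\phi(y):=-\frac1T\int_0^TU_c\big(\chi_y(t),y-y_r(t)\big)\,dt .$$

**Assumption 2.** For some $y^*$, the maps $F_c,U_c$ are $C^\infty$ near the orbit $(\chi_{y^*},y^*-y_r)$. Alternatively, they consist there of $C^\infty$ pieces separated by smooth hypersurfaces, which the orbit crosses transversally, one at a time, and not at $t=0$. Moreover, $\phi'(y^*)\neq0$ and $\phi''(y^*)\ne0$.

*Remark 1.* Under Assumption 1, a fixed number of periods halves the distance to $\chi_y$. Applying this to a neighboring periodic solution, together with Gronwall's inequality, shows that $\chi_y$ and $\phi$ are locally Lipschitz in $y$. Under Assumption 2, crossing times and period maps are smooth by the implicit function theorem, so $\phi$ is smooth near $y^*$. If $F_c,U_c$ are smooth everywhere, Assumption 2 holds as soon as $\phi$ is not constant, because a bounded nonconstant function is not affine.

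### A. Notations

For an integer vector $\nu$, $|\nu|$ is the vector of absolute values and $|\nu|_1$ is their sum. The unit vectors are $\mathbf e_j$, and $\mathfrak s$ is the Laplace variable. A prime on a signal denotes differentiation with respect to the slow time $\tau$. In estimates, $c$ and $K$ are positive constants that may change from line to line.

The set $\mathcal H$ consists of the integers $N\ge1$ for which the $N$-th Turing machine halts. It is recursively enumerable, and its complement is not. A real number or function is *computable* if an algorithm approximates it to any requested accuracy [21]. We call the controller computable if $T$, $y_r$, the smooth pieces of $F_c,U_c$, and the functions defining the hypersurfaces are computable, together with their derivatives.

### B. Preliminaries on Adaptive Performance Control

Let $\mathcal T(\xi):=\operatorname{artanh}(\xi)/(1-\xi^2)$. The saturation $\mathrm{sat}_\sigma$ of [5] is odd, $C^1$, bounded by $\sigma$, and concave and nondecreasing on $\mathbb R_+$. It is the identity on $[-\sigma+\beta,\sigma-\beta]$, where $0<\beta<\sigma$. The surface error is $s=Q_s(d/dt)e$, with $Q_s$ Hurwitz of degree $n-1$ and $Q_s(0)>0$. The controller of [5] reads
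$$\begin{aligned}
&u_d=-k_u\mathcal T(\xi_u),\quad \xi_r=\frac{u-\mathrm{sat}_{\bar u}(u_d)}{\rho_r},\quad u_r=-k_r\mathcal T(\xi_r),\quad \dot u=\mathrm{sat}_{\bar r}(u_r),\\
&\dot\rho_u=\frac{\mathrm{sat}_{\bar u}(u_d)-u_d}{\xi_u}-l_u(\rho_u-\rho_u^\infty),\qquad
\dot\rho_r=\frac{\mathrm{sat}_{\bar r}(u_r)-u_r}{\xi_r}-l_r(\rho_r-\rho_r^\infty).
\end{aligned}\tag{3}$$
Here $l_u=l_{u_0}+l_{u_1}(\bar u-|\mathrm{sat}_{\bar u}(u_d)|)$, $l_r$ is defined analogously, and the quotients are extended by zero. Under state feedback, $\xi_u=s/\rho_u$. Under output feedback, $\xi_u=\mathrm{sat}_{1-\xi_s}(s(\hat e)/\rho_u)$, where
$$\dot{\hat e}_j=\hat e_{j+1}+\frac{\gamma_jr(t)}{r_\infty^j}\operatorname{artanh}\frac{e-\hat e_1}{r(t)},\qquad j=1,\dots,n,\quad \hat e_{n+1}:=0. \tag{4}$$
The polynomial $\mathfrak s^n+\gamma_1\mathfrak s^{n-1}+\dots+\gamma_n$ is Hurwitz, and $r(t)$ converges exponentially to $r_\infty$ from $r(0)\ge r_\infty$.

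### C. Two Classical Results

By the Davis–Putnam–Robinson–Matiyasevich theorem [19], there is an integer polynomial $P(n_1,\dots,n_\ell)$, of degree $g\ge1$, such that $P(N^2,n_2,\dots,n_\ell)=0$ is solvable in integers if and only if $N\in\mathcal H$. We fix $P$ and put $m:=3\ell+5$. In any state space of dimension at least $m$, define the rational polytopes
$$\mathcal X_N:=\Big\{x:\ 0\le x_1\le N^{-4},\ \ x_2=\frac{x_1}{N},\ \ x_1\le x_j\le2x_1\ (3\le j\le m),\ \ x_j=0\ (j>m)\Big\}. \tag{5}$$

We also use the Kalman–Yakubovich lemma [20]. Let $(A_f,b_f,h_f)$ be a minimal SISO realization of $Z$, with $A_f$ Hurwitz and $\operatorname{Re}Z(i\Omega)\ge0$ for all real $\Omega$. Then there are $P_f\succ0$ and a vector $l_f$ such that
$$A_f^TP_f+P_fA_f=-l_fl_f^T,\qquad P_fb_f=h_f,\qquad |l_f^T(i\Omega-A_f)^{-1}b_f|^2=2\operatorname{Re}Z(i\Omega). \tag{6}$$

## III. Plant Design

### A. Target Amplitude Dynamics

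We first construct a flow that detects the integer zeros of $P$ through resonance. For $q=(\lambda,p,z)\in\mathbb R\times\mathbb R^{\ell+1}\times\mathbb C^{\ell+1}\cong\mathbb R^{m-1}$, let
$$R_\theta q:=\big(\lambda,\,p,\,(e^{ip_l\theta}z_l)_{l=0}^{\ell}\big).$$
The generator $\mathcal R$ of this flow is a polynomial vector field that preserves $\lambda$, $p$ and $\|q\|$. Put $\eta:=\lambda p_0$ and $\hat P(p):=p_0^gP(p_1/p_0,\dots,p_\ell/p_0)$, and define
$$\Pi:=\hat P(p)^2+(\lambda p_1-p_0)^2+\sum_{l=0}^\ell|z_l-1|^2,\qquad W:=\eta^{4g+2}+|z_0-1|^2,$$
$$G:=\eta^{8g+10}\,\frac{c_1\eta^{2g}-\Pi}{W},$$
with $G:=0$ where $\eta=0$. Finally, let
$$\mathcal B:=\{\|q\|\le2\sqrt m+1\},\qquad \mathcal B_N:=\{q\in\mathcal B:\ \lambda>0,\ |1/\lambda-N^2|\le1/2\}.$$

**Lemma 1.** There are a rational $c_1>0$ and a $C^1$ function $h$, both independent of $N$, such that:

1. If $N\notin\mathcal H$, then $G+\mathcal Rh\le0$ on $\mathcal B_N$.
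2. If $N\in\mathcal H$, the flow has a periodic orbit on which $\lambda=N^{-2}$, $\eta>0$, all real coordinates lie in $[-1,1]$, and $G$ has positive mean.

*Proof.* Let $N\notin\mathcal H$ and $q\in\mathcal B_N$ with $p_0\ne0$. We claim that, for a sufficiently small $c_1$ independent of $N$,
$$\upsilon^2:=\Pi(q)+\Pi(R_{2\pi/|p_0|}q)\ge2c_1\eta^{2g}. \tag{7}$$
Since $\mathcal B$ is bounded, we may assume $0\le\upsilon\le1/2$. Then $|z_l|\ge1/2$ and $|e^{2\pi ip_l/p_0}-1|\le4\upsilon$. Hence $|p_l/p_0-n_l|\le\upsilon$ for some integers $n_l$. Replacing each $p_l$ by $n_lp_0$ gives
$$|p_0|^g|P(n_1,\dots,n_\ell)|+|\eta|\,|n_1-1/\lambda|\le K\upsilon .$$
Either $|P(n_1,\dots,n_\ell)|\ge1$, or $n_1\ne N^2$ and therefore $|n_1-1/\lambda|\ge1/2$. In both cases the left side is at least $c|\eta|^g$, which proves (7).

For $\eta\ne0$, put $T_q:=4\pi/|p_0|$ and
$$h(q):=\int_0^{T_q}\Big(1-\frac\theta{T_q}\Big)G(R_\theta q)\,d\theta .$$
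On bounded sets, $|G|+\|\nabla G\|=O(\eta^6)$. Also, $T_q$ and the Jacobian of $R_\theta$, for $\theta\le T_q$, are $O(|\eta|^{-1})$, and $\nabla T_q=O(\eta^{-2})$. Thus $|h|+\|\nabla h\|=O(\eta^4)$, and $h$ extends by zero to a $C^1$ function. Integration by parts gives
$$G(q)+\mathcal Rh(q)=\frac1{T_q}\int_0^{T_q}G(R_\theta q)\,d\theta .$$
The map $R_{T_q/2}$ preserves $\eta$ and $W$. Pairing $\theta$ with $\theta+T_q/2$ and using (7), we see that the integral is nonpositive. Where $\eta=0$, both $G$ and $\mathcal Rh$ vanish. This proves claim 1.

If $N\in\mathcal H$, take an integer zero of $P$ with $n_1=N^2$. Set $\lambda=N^{-2}$, $p_l=n_lp_0$ and $z_l=1$, with $p_0>0$ small. Along this periodic orbit, $z_l=z_0^{n_l}$. Hence $\Pi\le K|z_0-1|^2\le KW$, with $K$ independent of $p_0$. On the arc $|\arg z_0|\le\eta^{2g+1}$, we have $W\le2\eta^{4g+2}$. The mean of $G/\eta^{8g+10}$ is therefore at least $c_1/(2\pi\eta)-K$, which is positive for small $p_0$. ∎

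We now express this flow through squared amplitudes $I=(I_0,\dots,I_m)\in\mathbb R_+^{m+1}$. Write
$$J:=I_0,\qquad S:=I_1,\qquad \lambda=I_2/S,\qquad (p,z)=(I_j/S-2)_{j=3}^m .$$
Let $\Lambda(q):=W\prod_{j=3}^m(I_j/S)\ge0$, and let $\mathcal R_j$ be the component of $\mathcal R$ associated with $I_j$, where $\mathcal R_1=\mathcal R_2=0$. Both $\Lambda\mathcal R_j$ and $\Lambda G$ are polynomials in $q$. Fix $D\ge5$ such that their degrees are at most $D-2$.

Let $\mathcal F_D$ be the space of real polynomial vector fields $F(I)$ of degree at most $D$ in which $I_j$ divides $F_j$ for every $j$. The target is the following element of $\mathcal F_D$:
$$\begin{aligned}
F^\mu_0&=\kappa J^D+\mu J\big(S^{D-2}\Lambda G-2S^{D-1}\big),\\
F^\mu_j&=\mu S^{D-1}\big(\Lambda\mathcal R_j-I_j\big),\qquad j=1,\dots,m.
\end{aligned}\tag{8}$$
The constants $\kappa,\mu>0$ are specified below. In (8), $q$ follows the flow $R$ and $S$ decays slowly, while $J$ accumulates $G$.

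### B. Linear Plant

The design has three steps. We select the frequencies, then the filter, and finally the coupling to the controller.

*Step 1.* Choose positive, rationally independent frequencies $\omega=(\omega_0,\dots,\omega_m)$. Take $\omega_0$ so small that $|\nu\cdot\omega|>\omega_0$ whenever $2\le|\nu|_1\le D$. Let
$$\mathcal V:=\{\nu\in\mathbb Z^{m+1}:\ 1\le|\nu|_1\le D,\ \nu\cdot\omega>0\},\qquad \mathcal V_0:=\mathcal V\setminus\{D\mathbf e_0\},$$
and $M:=2D\cdot\#\mathcal V$.

*Step 2.* Let $L_0$ be twice the principal part at $\mathfrak s=-1$ of the odd function
$$-\frac{\mathfrak s}{(1-\mathfrak s^2)^M}\prod_{\nu\in\mathcal V_0}\big(\mathfrak s^2+(\nu\cdot\omega)^2\big)^{2D}. \tag{9}$$
Then $L_0$ has a pole of exact order $M$ at $-1$, and its odd part is (9). Since (9) is $O(\mathfrak s^{-3})$ at infinity, $L_0=O(\mathfrak s^{-2})$. For $\Omega>0$ we have $\operatorname{Im}L_0(i\Omega)\le0$, with equality exactly at $\Omega=\nu\cdot\omega$, $\nu\in\mathcal V_0$.

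For $\nu\in\mathcal V$ with $|\nu|_1\ge2$, let
$$L_\nu(\mathfrak s):=\frac{\alpha_\nu+\beta_\nu\mathfrak s}{(\mathfrak s+1)^M}\prod_{\nu'\in\mathcal V\setminus\{\nu\}}\big(\mathfrak s^2+(\nu'\cdot\omega)^2\big)^D,$$
with real $\alpha_\nu,\beta_\nu$ determined by $L_\nu(i\nu\cdot\omega)=i$. Given real parameters $\vartheta=(\vartheta_\nu)_{\nu\in\mathcal V}$, write
$$L:=L_0+\sum_{|\nu|_1\ge2}\vartheta_\nu L_\nu=c_f(\vartheta)^T(\mathfrak s-A_f)^{-1}b_f,$$
where $(A_f,b_f)$ is the controllable companion pair of $(\mathfrak s+1)^M$.

*Step 3.* Put $\sigma_0=-1$ and $\sigma_j=b_j=1$ for $j\ge1$, and let $b_0>0$. Consider
$$\begin{aligned}
\zeta_j'&=(\vartheta_{\mathbf e_j}+i\omega_j)\zeta_j-i\sigma_jb_jv,\qquad \zeta_j\in\mathbb C,\quad j=0,\dots,m,\\
\zeta_f'&=A_f\zeta_f+b_fv,\qquad \tilde y=\sum_jb_j(\zeta_j+\bar\zeta_j)+c_f(\vartheta)^T\zeta_f .
\end{aligned}\tag{10}$$
We abbreviate this real system as $\zeta'=A_\vartheta\zeta+\mathbf bv$, $\tilde y=c_\vartheta^T\zeta$. Note that $c_\vartheta^T\mathbf b=0$. At $\vartheta=0$, its transfer function is
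$$H(\mathfrak s)=-\frac{2\omega_0b_0^2}{\mathfrak s^2+\omega_0^2}+\sum_{j=1}^m\frac{2\omega_j}{\mathfrak s^2+\omega_j^2}+L_0(\mathfrak s),$$
and counting poles shows that the realization is minimal. Applying (6) to $\mathfrak sL_0$ gives, at $\vartheta=0$,
$$E_2:=\sum_j\sigma_j\omega_j|\zeta_j|^2+\tfrac12\zeta_f^TP_f\zeta_f,\qquad E_2'=v\tilde y'-\tfrac12(l_f^T\zeta_f)^2. \tag{11}$$
Fix $b_0$ so large that:

- $\lim_{\mathfrak s\to\infty}\mathfrak s^2H(\mathfrak s)<0$ and $H(0)<0$;
- $H(i\nu\cdot\omega)>0$ for all $\nu\in\mathcal V_0$ with $|\nu|_1\ge2$;
- $E_2$ is positive definite on the subspace $\tilde y=\tilde y'=0$.

The second requirement can be met by Step 1. The third can be met because, on that subspace, $|\zeta_0|$ is at most $K/b_0$ times the norm of the other states.

Put $u^*:=-\phi(y^*)$, $k:=\phi'(y^*)$ and $\psi(\tilde y):=\phi(y^*+\tilde y)-\phi(y^*)-k\tilde y$. Then $|\psi(\tilde y)|\le K|\tilde y|$ on $\mathbb R$, and $\psi''(0)\ne0$. For $\gamma,\varepsilon>0$, the plant is
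$$\dot\zeta=\varepsilon\big[\hat A_\vartheta\zeta-\gamma\mathbf b(u-u^*)\big],\qquad y=y^*+c_\vartheta^T\zeta,\qquad \hat A_\vartheta:=A_\vartheta-\gamma k\,\mathbf bc_\vartheta^T. \tag{12}$$
Replacing $u$ by $-\phi(y)$ and setting $\tau=\varepsilon t$ gives the *averaged loop*
$$\zeta'=f_\vartheta(\zeta):=A_\vartheta\zeta+\gamma\mathbf b\,\psi(c_\vartheta^T\zeta), \tag{13}$$
which is (10) with $v=\gamma\psi(\tilde y)$. At $\vartheta=0$, its energy is $E:=E_2-\gamma\int_0^{\tilde y}\psi$.

**Lemma 2.** For $\vartheta=0$ and all sufficiently small $\gamma>0$:

1. Plant (12) is minimum-phase of relative degree two, and $\hat A_0$ has no eigenvalue on the imaginary axis.
2. Every solution of (13) with $E(\zeta(0))<0$ is unbounded.

*Proof.* In slow time, the transfer function of (12) is $-\gamma H/(1+\gamma kH)$. This gives the relative degree and the sign of the high-frequency gain. By (11), $E_2$ is a positive definite, nonincreasing function for the zero dynamics. Hence the zeros of $H$ lie in the closed left half-plane.

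Away from its poles, $H(i\Omega)$ is real only for $\Omega=0$ and for $\Omega=\pm\nu\cdot\omega$ with $\nu\in\mathcal V_0$, $|\nu|_1\ge2$. At these finitely many points, $H\ne0$, and $1+\gamma kH\ne0$ for small $\gamma$. The poles $\pm i\omega_j$ are not eigenvalues of $\hat A_0$, by minimality and $k\ne0$. This proves claim 1.

By (11), $E'=-\frac12(l_f^T\zeta_f)^2$. Suppose that claim 2 fails. The invariance principle then yields a nonzero solution, bounded on $\mathbb R$, with $l_f^T\zeta_f\equiv0$. The numerator of $l_f^T(\mathfrak s-A_f)^{-1}b_f$, viewed as a differential operator, annihilates $v$ in the sense of distributions. Since $v$ is bounded, (6) gives
$$v=\sum_{\nu\in\{0\}\cup\pm\mathcal V_0}v_\nu e^{i(\nu\cdot\omega)\tau}.$$
Boundedness of $\zeta_j$ forces $v_{\pm\mathbf e_j}=0$. The output has an expansion of the same form, with $\tilde y_\nu=H(i\nu\cdot\omega)v_\nu$ for $\nu\ne\pm\mathbf e_j$. By rational independence, $\tilde y$ and $v$ extend to trigonometric polynomials on the $(m+1)$-torus, and $v=\gamma\psi(\tilde y)$ holds there.

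Observability gives $\tilde y\not\equiv0$. The mean of $\tilde y$ is $\gamma H(0)$ times the mean of $\psi(\tilde y)$. For small $\gamma$, its modulus is at most half the mean of $|\tilde y|$. Thus $\tilde y$ takes both signs, and $v$ is not constant.

Choose two points with rational angles at which $\tilde y$ has opposite signs, and join them by a closed geodesic of the torus. On it, $\tilde y$ and $\psi(\tilde y)$ are Laurent polynomials in one variable, so they are algebraically dependent. Hence some nonzero polynomial $Q$ satisfies $Q(\cdot,\psi(\cdot))=0$ near $0$. If $\psi$ admits no such polynomial, we are done.

Otherwise, fix one such $Q$, independently of $\gamma$. Let $Q_r$ be its highest homogeneous part, of degree $r$. The trigonometric polynomial $Q(\tilde y,v/\gamma)$ vanishes on an open set, and hence identically. Let $\nu$ have maximal Euclidean norm subject to $v_\nu\ne0$. Then $\|\nu\|>1$, and every other index $\nu'$ present in $\tilde y$ or $v$ satisfies $\nu'\cdot\nu<\|\nu\|^2$. The Fourier coefficient at $r\nu$ therefore gives
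$$Q_r\big(\gamma H(i\nu\cdot\omega),1\big)=0 .$$
There are finitely many possible $\nu$, and $H(i\nu\cdot\omega)\ne0$ for each. The equation thus fails for all small $\gamma>0$. ∎

### C. Assignment of the Amplitude Dynamics

Let $f$ be a vector field with $f(0)=0$ whose Taylor polynomial of degree $2D$ is close to that of $f_0$. Block-diagonalize its linear part, using the identity when this part equals $A_0$. Poincaré's elimination of nonresonant monomials then yields coordinates $(a,w)\in\mathbb C^{m+1}\times\mathbb R^M$ in which
$$\begin{aligned}
a_j'&=a_jZ_j(I)+O(\|(a,w)\|^{2D+1}),\qquad I_j:=|a_j|^2,\\
w'&=A_sw+O\big(\|(a,w)\|\,\|w\|+\|(a,w)\|^{2D+1}\big).
\end{aligned}\tag{14}$$
Here $\deg Z_j\le D-1$, and $A_s$ is close to $A_f$. The linear equations that remove the other monomials are nonsingular at $f_0$, since the $\omega_j$ are rationally independent and $A_f$ is Hurwitz. They remain nonsingular nearby. Consequently, the coordinates and the *amplitude field*
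$$F[f]:=\big(2I_j\operatorname{Re}Z_j(I)\big)_{j=0}^m\in\mathcal F_D$$
depend smoothly on the Taylor polynomial of $f$.

**Lemma 3.** For all sufficiently small $\gamma>0$, we have $F[f_0]=(\kappa I_0^D,0,\dots,0)$ with $\kappa>0$. Moreover, the derivative of $\vartheta\mapsto F[f_\vartheta]$ at $0$ is onto $\mathcal F_D$.

*Proof.* Fix $2\le r\le D$, and let $\vartheta$ be supported on $\{|\nu|_1=r\}$. We compute with polynomials in $(a,\bar a)$, modulo terms of degree above $2D$. Define commuting derivations by
$$\mathcal Da_j=a_jZ_j(I),\qquad \mathcal D\bar a_j=\bar a_j\overline{Z_j(I)},\qquad \partial_j=i\big(a_j\partial_{a_j}-\bar a_j\partial_{\bar a_j}\big).$$
The *index* of a monomial is its exponent vector in $a$ minus its exponent vector in $\bar a$. Let $a^{[\nu]}$ be the lowest monomial of index $\nu$. Let $\langle\cdot\rangle$ retain the terms of index zero, which are polynomials in $I$.

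Setting $w=0$ turns $\zeta$, $\tilde y$ and $v=\gamma\psi(\tilde y)$ into polynomials that satisfy (10), with $\mathcal D$ as the derivative. Here $\zeta_j=a_j+O(\|a\|^2)$ and $v=O(\|a\|^2)$. Let $v_\nu$ be the part of $v$ of index $\nu$, and $t_\nu$ its coefficient at $a^{[\nu]}$.

We first show that $t_\nu\ne0$ for $|\nu|_1=r$. Modulo multiples of the $I_j$, system (10) gives
$$\tilde y=\sum_jb_j(a_j+\bar a_j)+\sum_{2\le|\nu'|_1<r}H(i\nu'\cdot\omega)\,t_{\nu'}a^{[\nu']}+O(\|a\|^r).$$
The values of $H$ in this sum are positive and unaffected by $\vartheta$. Substitute this expansion in $v=\gamma\psi(\tilde y)$. By induction on $r$, $t_\nu$ is independent of $\vartheta$ and is a polynomial in $\gamma$ of degree at most $r-1$. Only the quadratic term of $\psi$ contributes to the coefficient of $\gamma^{r-1}$, which is a positive multiple of $\psi''(0)^{r-1}$. Hence $t_\nu\ne0$ for all small $\gamma>0$.

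We next derive a balance law. The product $v\,\partial_j\tilde y$ is $\partial_j$ of a polynomial in $\tilde y$, so
$$0=\langle v\,\partial_j\tilde y\rangle=\sum_lb_l\langle v\,\partial_j(\zeta_l+\bar\zeta_l)\rangle+\langle v\,\partial_jL(\mathcal D)v\rangle. \tag{15}$$
The operator $L(\mathcal D)$ is well defined because $\mathcal D$ has imaginary spectrum. From (10) and $\langle\partial_j(\cdot)\rangle=0$, we obtain
$$b_l\langle v\,\partial_j(\zeta_l+\bar\zeta_l)\rangle=\mathcal D\langle-i\sigma_l\bar\zeta_l\,\partial_j\zeta_l\rangle .$$
Split $L=L_e+L_o$ into its even and odd parts. By the Cayley–Hamilton theorem, $L_e(\mathcal D)$ is a polynomial in $\mathcal D^2$. Since $\langle\mathcal D^lv\,\partial_j\mathcal D^lv\rangle=0$, each even power contributes a total derivative:
$$\langle v\,\partial_j\mathcal D^{2l}v\rangle=\mathcal D\sum_{l'=0}^{l-1}(-1)^{l'}\langle\mathcal D^{l'}v\;\partial_j\mathcal D^{2l-1-l'}v\rangle .$$
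Thus (15) becomes
$$\mathcal D\big(\sigma_jI_j+\Theta_j(I)\big)=-\sum_\nu i\nu_j\,v_{-\nu}\,L_o(\mathcal D)v_\nu,\qquad \Theta_j=O(\|I\|^2). \tag{16}$$

On terms of index $\nu$, the operator $\mathcal D-i\nu\cdot\omega$ raises the degree by at least two. Its $D$-th power therefore annihilates $v_\nu$. For $1\le|\nu|_1<r$, the function $L_o$ vanishes to order at least $D$ at $i\nu\cdot\omega$, so these terms of (16) vanish. Terms with $|\nu|_1>r$ have degree above $r$ in $I$.

The left side of (16) is $\sigma_jF_j+\nabla\Theta_j\cdot F$, where $F=F[f_\vartheta]$. Comparing lowest degrees shows that $F$ has no terms of degree below $r$, and that its part of degree $r$ is
$$F_j^{(r)}=2\sigma_j\sum_{\nu\in\mathcal V,\ |\nu|_1=r}\nu_j\,\operatorname{Im}L(i\nu\cdot\omega)\,|t_\nu|^2\,I^{|\nu|}. \tag{17}$$
For $\vartheta=0$ and $r=D$, only $\nu=D\mathbf e_0$ contributes. Since $\sigma_0=-1$ and $\operatorname{Im}L_0(iD\omega_0)<0$, the first claim follows.

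By (17), the lowest term of $\partial F/\partial\vartheta_\nu$ at $0$ is a nonzero multiple of $(\sigma_j\nu_j)_jI^{|\nu|}$. This also holds for $\nu=\mathbf e_j$, directly from (10). The vectors $\nu$ with a given $|\nu|$, taken up to sign, span all vectors supported where $|\nu|$ is nonzero. These are exactly the coefficients of $I^{|\nu|}$ allowed in $\mathcal F_D$. The derivative is thus block triangular by degree, with surjective diagonal blocks. ∎

We fix $\gamma$ so that Lemmas 2 and 3 hold. Claim 1 of Lemma 2 persists for small $\vartheta$.

*Remark 2.* Other relative degrees are obtained as follows. For $n=1$, use the output $y=y^*+c_\vartheta^T(\zeta+\varepsilon\hat A_\vartheta\zeta)$, which adds a zero at $-1$. For $n\ge3$, insert $n-2$ lags $1/(\mathfrak s+1)$ before (12). In the analysis we append the lag states to $\chi$, which preserves Assumptions 1 and 2 and the function $\phi$. In each case the plant has no zero at the origin. A translation of the state therefore converts the offsets $u^*,y^*$ into the load $d$ of (1).

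## IV. Main Results

We first show that the actual controller reproduces the local and global behavior of (13). We then prove undecidability.

### A. Recovery of the Averaged Dynamics

Let $\mathcal P$ be the period map of the closed loop (2), (12). It is smooth in the state and in $(\vartheta,\varepsilon)$ near $(\zeta,\chi,\vartheta,\varepsilon)=(0,\chi_{y^*}(0),0,0)$, and has the form
$$\zeta^+=\zeta+\varepsilon\Delta(\zeta,\chi),\qquad \chi^+=\Gamma(\zeta,\chi).$$
At $\varepsilon=0$, the graph $\chi=\chi_y(0)$, with $y=y^*+c_\vartheta^T\zeta$, consists of fixed points. On it, $\Delta=Tf_\vartheta$ and $\partial_\chi\Gamma$ is Schur stable. Since $A_0$ is invertible, the equations $\Delta=0$, $\Gamma=\chi$ have a locally unique solution $(\zeta^\circ,\chi^\circ)$, smooth in $(\vartheta,\varepsilon)$. Write $\tilde\zeta=\zeta-\zeta^\circ$ and $\tilde\chi=\chi-\chi^\circ$.

**Lemma 4.** For small $(\vartheta,\varepsilon)$, there are a field $F^{\vartheta,\varepsilon}\in\mathcal F_D$ and a map $(\tilde\zeta,\tilde\chi)\mapsto(a,w)$ vanishing at the origin, both smooth in the parameters. At $\varepsilon=0$, they are $F[f_\vartheta]$ and the coordinates (14) of $f_\vartheta$.

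Let $\varepsilon>0$ and $\tilde\chi(0)=0$. While $\tilde\zeta$ stays in a fixed neighborhood of zero, we have $\|\tilde\chi\|\le K\|\tilde\zeta\|$ at the times $t\in T\mathbb N$. The corresponding values of $(a,w)$ are attained, at $\tau=\varepsilon t$, by a Lipschitz curve satisfying
$$I'=F^{\vartheta,\varepsilon}(I)+O(\|(a,w)\|^{2D+2}),\qquad w'=A_sw+O(\|(a,w)\|^2). \tag{18}$$
The neighborhood and all constants are independent of $(\vartheta,\varepsilon)$.

*Proof.* We seek polynomials $\Upsilon(\tilde\zeta,\tilde\chi)$ and $\tilde f(\tilde\zeta)$ of degree at most $2D$, with $\Upsilon(\tilde\zeta,0)=0$ and $\tilde f(0)=0$. Let $\Phi$ be the flow of $\tilde f$, and put $\hat\zeta:=\tilde\zeta+\varepsilon\Upsilon$. We require that
$$\varepsilon^{-1}\big(\hat\zeta\circ\mathcal P-\Phi^{\varepsilon T}\circ\hat\zeta\big) \tag{19}$$
have zero Taylor polynomial of degree $2D$. Expression (19) extends smoothly to $\varepsilon=0$, where it equals $\Delta+\Upsilon\circ\mathcal P-\Upsilon-T\tilde f$. There the requirement is a square linear system for $(\Upsilon,\tilde f)$.

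To see that this system is nonsingular, suppose that $\Upsilon\circ\mathcal P-\Upsilon=T\tilde f$ up to degree $2D$. Restriction to the graph of fixed points gives $\tilde f=0$. Use the coordinates $(\zeta,\chi-\chi_y(0))$, and subtract from $\Upsilon$ its restriction to the graph. The lowest homogeneous part of the difference vanishes on the graph and is invariant under $\operatorname{diag}(\mathrm{id},\partial_\chi\Gamma)$. It is zero because $\partial_\chi\Gamma$ is Schur stable. Hence $\Upsilon$ does not depend on $\chi$, and so $\Upsilon=0$.

The implicit function theorem now provides $(\Upsilon,\tilde f)$ for small parameters. Restriction to the graph shows that, at $\varepsilon=0$, $\tilde f$ is the Taylor polynomial of $f_\vartheta$.

In a suitable norm, $\|\tilde\chi^+\|\le(1-c)\|\tilde\chi\|+K\|\tilde\zeta\|$, whereas $\tilde\zeta^+-\tilde\zeta=O(\varepsilon\|(\tilde\zeta,\tilde\chi)\|)$. A sufficiently wide cone $\|\tilde\chi\|\le K\|\tilde\zeta\|$ is therefore invariant for small $\varepsilon$. On it, (19) gives
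$$\hat\zeta^+=\Phi^{\varepsilon T}(\hat\zeta)+O(\varepsilon\|\hat\zeta\|^{2D+1}).$$
Between samples, follow $\Phi$ and add this defect linearly in time. The resulting curve satisfies $\hat\zeta'=\tilde f(\hat\zeta)+O(\|\hat\zeta\|^{2D+1})$. Passing to the coordinates (14) of $\tilde f$ proves the lemma, with $F^{\vartheta,\varepsilon}:=F[\tilde f]$. ∎

**Lemma 5.** There is $\delta_0>0$ with the following property. Let $\mathcal K\subset\{E<0,\ \|\zeta\|\le\delta_0\}$ be compact, and let $\vartheta$ and $\varepsilon>0$ be sufficiently small, depending on $\mathcal K$. If $\zeta\in\mathcal K$ and $\|\chi-\chi_{y^*}(0)\|\le\delta_0$ at a time in $T\mathbb N$, then the closed loop reaches an irrecoverable state.

*Proof.* Since $\hat A_0$ is hyperbolic, there is a quadratic form $V_e$, positive definite on its unstable subspace, whose derivative along $\zeta'=\hat A_0\zeta$ is positive definite. For some $R_e>0$ and all small $\vartheta$, it follows that $\dot V_e\ge\varepsilon cV_e$ whenever $V_e\ge R_e$ and the input of (12) is bounded by $\bar u+1$.

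Such a state is irrecoverable, provided that any lag states lie in the invariant interval $[-\bar u-1,\bar u+1]$. Indeed, $\zeta$ diverges under every admissible input. A minimum-phase plant is detectable, so its output cannot then remain bounded.

By Lemma 2, every solution of $\zeta'=f_0(\zeta)$ from $\mathcal K$ is unbounded. Its stable component is bounded because $\phi$ is bounded. It therefore enters the open, forward invariant set $\{V_e>R_e+1\}$. By compactness, all these solutions have entered by a common time $\tau_1$. Fix a ball whose interior contains them on $[0,\tau_1]$.

On the corresponding range of $y$, Assumption 1 gives $n_p$ and $\delta_1>0$ such that $n_p$ periods with frozen $y$ halve any distance $\delta_\chi:=\|\chi-\chi_y(0)\|\le\delta_1$. In closed loop, $y$ moves by $O(\varepsilon)$ during this time. Gronwall's inequality thus bounds the new distance by $\delta_\chi/2+O(\varepsilon)$.

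Choose $\delta_0$ from the radius of attraction for $|y-y^*|\le1$, which does not depend on $\mathcal K$. Then $\delta_\chi\le\delta_1$ after a number of periods independent of $\varepsilon$. While $\zeta$ stays in the ball, the sum of $\delta_\chi$ over $O(1/\varepsilon)$ periods is therefore $O(1)$.

The mean input over one period is $-\phi(y)+O(\delta_\chi+\varepsilon)$. Hence the samples of $\zeta$ form an Euler scheme for $f_0$, with step $\varepsilon T$ and total error $O(\varepsilon+\|\vartheta\|)$ on $[0,\tau_1]$. For small parameters they remain in the ball and reach $\{V_e>R_e\}$. The lag states are then close to their periodic responses, which lie in $[-\bar u,\bar u]$. ∎

### B. Undecidability of Feasibility

**Theorem 1.** Let the controller (2) and the reference satisfy Assumptions 1 and 2, and let $n\ge1$ and $\epsilon>0$. Then there are a minimum-phase plant (1) of relative degree $n$, a load $d$, and a $T$-periodic closed-loop solution with initial state $(x^\circ,\chi^\circ)$, such that the following holds for $\chi(0)=\chi^\circ$ and every $N\ge1$:

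1. If $N\notin\mathcal H$, every solution with $x(0)\in x^\circ+\mathcal X_N$ converges to the periodic solution. The signals $\chi,y,\dots,y^{(n-1)}$ stay within $\epsilon$ of their values on that solution for all $t\ge0$.
2. If $N\in\mathcal H$, some solution with $x(0)\in x^\circ+\mathcal X_N$ reaches an irrecoverable state.

If $y_r$ is constant, the periodic solution is an equilibrium with $y=y^*$ and $\chi=\chi_{y^*}$. If the controller and $y^*$ are computable, then $A,B,C,d,x^\circ,\chi^\circ$ can be chosen computable.

*Proof.* By Lemmas 3 and 4 and the implicit function theorem, the equation
$$F^{\vartheta,\varepsilon}=F^\mu$$
has a solution $\vartheta(\mu,\varepsilon)$ that tends to zero with $(\mu,\varepsilon)$. We make it locally unique by setting surplus parameters to zero.

The field $F^\mu$ has no linear terms. Use a norm for $w$ in which $A_f$ is strictly dissipative. By (18), every fixed cone $\|w\|\le\epsilon_0\|a\|$ is then forward invariant near the origin. Fix $\epsilon_0$ so small that $E_2(a,w)\le-\omega_0J/2$ on this cone whenever $\Sigma:=\sum_{j\ge1}I_j\le\epsilon_0J$. On the cone,
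$$I'=F^\mu(I)+O(\|I\|^{D+1}), \tag{20}$$
uniformly for small $\mu,\varepsilon$. The argument has three phases.

*Phase A: once $J$ dominates, the plant is lost.* Put $\alpha:=(D-1)/(D-2)\in(1,2)$. From (8) and (20),
$$J'\ge\kappa J^D-KJ\Sigma^{D-2}-K(J+\Sigma)^{D+1},\qquad \Sigma'\le K\Sigma^{D-1}+K(J+\Sigma)^{D+1}.$$
Choose $c_2>0$, and then $J_1>0$, small and independent of $\mu,\varepsilon$. On the region
$$\Sigma\le c_2J^\alpha,\qquad 0<J\le2J_1, \tag{21}$$
we then have $J'\ge\kappa J^D/2$. On its boundary $\Sigma=c_2J^\alpha$,
$$\Sigma'\le Kc_2^{D-1}J^{D-1+\alpha}+KJ^{D+1}<\tfrac12c_2\kappa J^{D-1+\alpha}\le(c_2J^\alpha)' .$$
A solution that enters (21) with $J<J_1$ therefore stays there until a sampling time at which $J_1\le J\le2J_1$.

At zero parameters, the corresponding plant states satisfy $\zeta=(a,w)+O(J)$. Hence $E(\zeta)\le-\omega_0J/2+O(J^{3/2})<0$ if $J_1$ is small. By continuity, these states lie in one compact set $\mathcal K\subset\{E<0\}$ for all small $\mu,\varepsilon$. Since $\|\tilde\chi\|\le K\|\tilde\zeta\|$, a small $J_1$ also ensures both conditions involving $\delta_0$ in Lemma 5.

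Now fix $\mu,\varepsilon>0$ so small that Lemma 5 applies. This fixes the plant up to a choice of coordinates. Every solution that enters (21) with $J<J_1$ reaches an irrecoverable state. From here on, constants may depend on $\mu$ and $\varepsilon$.

*Phase B: the machine does not halt.* For $\tilde\chi=0$, the map $\tilde\zeta\mapsto(a,w)$ is a local diffeomorphism. Choose linear plant coordinates in which its derivative sends the deviation $(x_1,\dots,x_m,0,\dots,0)$ to
$$a_j=\epsilon_1x_j\quad(1\le j\le m),\qquad a_0=\epsilon_1\epsilon_2x_1,\qquad w=0.$$
Any lag states are placed among the last coordinates. The constants $\epsilon_1,\epsilon_2>0$ are selected next.

Take a deviation in $\mathcal X_N$. If $x_1=0$, the solution is the periodic one, so let $x_1>0$. For small $\epsilon_1$, the initial point lies in the cone, $S(0)$ is of order $(\epsilon_1x_1)^2$, and $J(0)/S(0)=\epsilon_2^2+O(\epsilon_1x_1)$. Moreover, $q(0)$ lies within $O(\epsilon_1x_1)$ of a point with $\lambda=N^{-2}$ and all other coordinates in $[-1,2]$.

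Let $V:=(J/S)e^{h(q)}$. Choose $V_1>0$ such that $V\le V_1$ and $q\in\mathcal B$ imply $\kappa J^{D-1}\le\mu S^{D-1}/2$. Choose $\epsilon_2$ such that $V(0)<V_1$ for all small $\epsilon_1$.

Suppose that $N\notin\mathcal H$. As long as $V\le V_1$ and $q\in\mathcal B_N$, equation (20) and Lemma 1 give
$$S'=-\mu S^D+O(S^{D+1}),\qquad q'=\mu S^{D-2}\Lambda\mathcal R+O(S^D),\qquad V'\le-\tfrac\mu2S^{D-1}V+O(S^D),$$
with constants independent of $N$. For small $\epsilon_1$, the last inequality prevents $V$ from reaching $V_1$. The first equation gives $S'\le-\mu S^D/2$, and hence $\int S^Dd\tau\le2S(0)/\mu$.

Since $\mathcal R$ preserves $\lambda$ and $\|q\|$, these quantities change by only $O(S(0))$ in total. As $x_1\le N^{-4}$, a single small $\epsilon_1$ ensures, for every $N$, that
$$|\lambda-N^{-2}|\le N^{-4}/4,\qquad \|q\|\le2\sqrt m+1/2 .$$
The first bound implies $|1/\lambda-N^2|\le1/3$. Thus $q$ never reaches the boundary of $\mathcal B_N$. The estimates hold for all time, and $S\to0$.

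By Lemma 4, the sampled deviation $(\tilde\zeta,\tilde\chi)$ is $O(S^{1/2})$. Continuous dependence extends this bound between samples. Decreasing $\epsilon_1$ once more proves claim 1.

*Phase C: the machine halts.* Let $q^*$ lie on the periodic orbit of Lemma 1, and let $\bar G>0$ be the mean of $G$ on it. Let $q_j^*\in[-1,1]$ be the coordinate of $q^*$ associated with $I_j$. Choose the deviation in $\mathcal X_N$ with $x_j=x_1\sqrt{q_j^*+2}$ for $3\le j\le m$, and let $x_1>0$ be small. With $S_0:=S(0)$, we have $q(0)=q^*+O(S_0^{1/2})$, and $J(0)$ is of order $S_0$. Constants may now depend on $q^*$, but not on $S_0$.

On a fixed neighborhood of the orbit, $G$ is smooth and $\Lambda\ge c$. Introduce the time $d\theta=\mu S^{D-2}\Lambda\,d\tau$. Consider the maximal interval, within $0\le\theta\le\ln^2S_0$, on which $q$ stays in that neighborhood and
$$S_0/2\le S\le2S_0,\qquad S_0^2\le J\le K_1S_0^{1/\alpha}.$$
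Here $K_1$ is so large that $\Sigma\le c_2K_1^\alpha S_0$ on this interval. Since $(D+1)/\alpha-(D-1)=(D-3)/(D-1)\ge1/2$, we have
$$\frac{\|I\|^{D+1}}{S^{D-1}}=O(S_0^{1/2}),\qquad \frac{\|I\|^{D+1}}{JS^{D-2}}\le K\Big(\frac{S^3}{J}+\frac{J^D}{S^{D-2}}\Big)=O(S_0^{1/2}).$$
Hence (20) yields
$$\frac{dq}{d\theta}=\mathcal R(q)+O(S_0^{1/2}),\qquad \frac{d\ln S}{d\theta}=O(S_0^{1/2}),\qquad \frac{d\ln J}{d\theta}\ge G(q)-KS_0^{1/2}.$$
Integrate first the equations for $\lambda$ and $p$, and then the rotation equations for $z$. This gives $\|q(\theta)-R_\theta q^*\|\le KS_0^{1/2}(1+\theta)^2$. As $S_0\to0$, we therefore have, uniformly on the interval,
$$q(\theta)-R_\theta q^*\to0,\qquad S/S_0\to1,\qquad J(\theta)\ge cS_0e^{\bar G\theta}.$$
For small $S_0$, the interval can thus end only with $J=K_1S_0^{1/\alpha}<J_1$. The solution is then in (21), and Phase A proves claim 2.

If $y_r$ is constant, the asymptotically stable solution $\chi_{y^*}$ of an autonomous system is an equilibrium. Uniqueness of the fixed point then gives $(\zeta^\circ,\chi^\circ)=(0,\chi_{y^*})$.

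Finally, suppose that the controller and $y^*$ are computable. Take the frequencies algebraic and $b_0,\gamma,\mu,\varepsilon,\epsilon_1,\epsilon_2$ rational. They need not be found effectively, since they do not depend on $N$. Every other quantity results from linear algebra, from integrating differential equations and their variational equations over finite times, or from locally unique solutions of equations built from these operations. An isolated zero of a computable map is computable [21], which completes the proof. ∎

**Corollary 1.** For the plant of Theorem 1, the set $x^\circ+\mathcal X_N$ is feasible if and only if $N\notin\mathcal H$. In particular, feasibility is undecidable. Moreover, consider any algorithm that, given $N$, either certifies feasibility correctly or gives no certificate, possibly by running forever. It gives no certificate for infinitely many feasible instances.

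*Proof.* The equivalence is Theorem 1. The certified integers form a recursively enumerable subset of the complement of $\mathcal H$. If only finitely many were missing, that complement would be recursively enumerable. ∎

*Remark 3.* Corollary 1 applies to every family of certificates that an algorithm can enumerate and check. Examples are matrix inequalities, sum-of-squares hierarchies, validated simulations, and proofs in any fixed sound formal system. Computability of the plant shows that the halting set is not hidden in the digits of a coefficient.

*Remark 4.* The periodic solution of Theorem 1 has multipliers on the unit circle. For a computable closed loop, this cannot be avoided in such a theorem. Convergence of a compact set to an exponentially stable solution can be confirmed by a finite validated simulation, which would contradict Corollary 1.

## V. Applications

### A. Application I: Adaptive Performance Control

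**Corollary 2.** Fix $n\ge1$, any actuator limits $\bar u,\bar r>\beta$, and any tuning of the state-feedback controller (3) or the output-feedback controller (3), (4). Let $y_r=0$, $\rho_u(0)=\rho_u^\infty$, $\rho_r(0)=\rho_r^\infty$ and $r(0)=r_\infty$. Then there are a minimum-phase plant (1) of relative degree $n$, a constant load, a state $x^\circ$, and initial values of the remaining controller states, such that:

1. If $N\notin\mathcal H$, no solution from $x^\circ+\mathcal X_N$ ever activates a saturation. On all of them, $\rho_u\equiv\rho_u^\infty$, $\rho_r\equiv\rho_r^\infty$ and $|s|<\rho_u^\infty$.
2. If $N\in\mathcal H$, there is a solution from $x^\circ+\mathcal X_N$ for which no finite $\bar\rho_u$ satisfies $|s(t)|<\bar\rho_u$ for all $t\ge0$.

These data are computable if the tuning and the limits are. Any algorithm that returns only valid bounds $\bar\rho_u$ fails to return one on infinitely many instances of the first kind.

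*Proof.* Let $\mathcal O$ be the set where the controller is defined and the rate saturation is inactive. There, $\rho_r$ and $r$ keep their initial values, so we omit them from $\chi$. The interval $[-\bar u,\bar u]$ is invariant for $u$, since $\dot u$ does not point outward at its endpoints. We verify Assumption 1 along the cascade $\hat e\to\rho_u\to u$.

For constant $e$, the observer has the equilibrium $(e,0,\dots,0)$. Its linearization is Hurwitz and independent of $e$.

For a constant surface error, write $\dot\rho_u=M_u-l_u(\rho_u-\rho_u^\infty)$. The function $k_u\mathcal T-\mathrm{sat}_{\bar u}(k_u\mathcal T)$ is nonnegative and convex on $[0,1)$, and vanishes at zero. Hence $M_u\ge0$ is nondecreasing in $|\xi_u|$, and so nonincreasing in $\rho_u$. The rate $l_u\ge l_{u_0}$ is nondecreasing in $\rho_u$.

The right-hand side is nonnegative at $\rho_u^\infty$ or, under state feedback with $|s|\ge\rho_u^\infty$, tends to $+\infty$ as $\rho_u\downarrow|s|$. It tends to $-\infty$ as $\rho_u\to\infty$. It therefore has a zero $\rho^*\ge\rho_u^\infty$, and
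$$\dot\rho_u=\big[M_u-l_u(\rho^*-\rho_u^\infty)\big]-l_u(\rho_u-\rho^*).$$
The bracket is nonincreasing in $\rho_u$ and vanishes at $\rho^*$. Thus $\rho^*$ is unique, continuous in the surface error, and exponentially stable with rate $l_{u_0}$.

For constant $u_d$, the input has the equilibrium $\mathrm{sat}_{\bar u}(u_d)$, with eigenvalue $-k_r/\rho_r^\infty$. All couplings are locally Lipschitz, so the cascade satisfies Assumption 1.

For a small positive rational $y^*$, no saturation is active at the equilibrium and $u_d\ne0$. The controller is smooth there. Under output feedback, $\phi(y)=k_u\mathcal T(Q_s(0)y/\rho_u^\infty)$ near $y^*$. Since $\mathcal T'$ and $\mathcal T''$ are positive on $(0,1)$, Assumption 2 holds, and we apply Theorem 1 with small $\epsilon$.

Under state feedback, apply Theorem 1 with relative degree one to the measured signal $s$. Then append the stable filter $1/Q_s$, initialized at its equilibrium. This raises the relative degree to $n$ and preserves the zeros.

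In both cases, claim 1 follows because the signals remain near the unsaturated equilibrium. Claim 2 follows because a bounded $s$ implies a bounded $y$. The last statement follows from Corollary 1. ∎

Corollary 2 does not contradict the sufficient conditions in [3]–[7]. It shows that no checkable sufficient condition for the scheme of [5] can also be necessary.

### B. Application II: Linear Control with One Ideal Saturation

Let $\mathrm{SAT}(\cdot):=\max\{-\bar u,\min\{\bar u,\cdot\}\}$.

**Corollary 3.** Let $u=-\mathrm{SAT}(K_ce)$, where $K_c$ is a proper, exponentially stable linear system with $K_c(0)\ne0$. Let $y_r=A_r\sin\omega_rt$, with $\omega_r>0$ and $0<|A_rK_c(i\omega_r)|<2\bar u$. Then the conclusions of Theorem 1 and Corollary 1 hold.

In particular, there are one autonomous system $\dot x=Ax+B\,\mathrm{SAT}(C^Tx)$ and one state $x^\circ$, with computable entries, for which it is undecidable whether all solutions from $x^\circ+\mathcal X_N$ are bounded.

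*Proof.* Assumption 1 follows from stability of $K_c$. For frozen $y$, the steady-state argument of the saturation is $K_c(0)y$ plus a sinusoid of amplitude $A_c:=|A_rK_c(i\omega_r)|$. If $K_c(0)y$ is close to $\bar u$, this signal crosses $\bar u$ transversally and stays above $-\bar u$. Hence
$$\phi'(y)=K_c(0)\Big(\frac12+\frac1\pi\arcsin\frac{\bar u-K_c(0)y}{A_c}\Big),$$
so $\phi'$ and $\phi''$ are nonzero there. Choose a rational $y^*$ in this range for which $t=0$ is not a crossing time. Assumption 2 then holds.

For the last statement, take $K_c=\bar u=A_r=\omega_r=1$, and append the generators of $d$ and $y_r$ to the state. ∎

## VI. Conclusions

For every controller satisfying Assumptions 1 and 2, feasibility under a hard input limit is undecidable on a single linear minimum-phase plant. This includes state-feedback and output-feedback APC with amplitude and rate limits, so the a priori computation of its funnel bounds has no complete algorithmic solution. Exact knowledge of the plant does not help, and neither does replacing APC by another controller in this class.

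The result is a worst-case statement. It uses polytopes of initial states, a marginally stable linearization, and an unstable plant of high order whose coefficients are computable but not necessarily rational. We have not proved undecidability for rational plants, for individual initial states, or for plants of low order. Complete feasibility tests for such restricted classes, and for instances with a prescribed robustness margin, remain possible.
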